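# Slow Penalty Schedules in ALPS: Exponential Error Growth and a Sharp Threshold at Condition Number 3

Claude

*Autonomous unpublished manuscript*

## Abstract

ALPS prunes a layer by running ADMM from the dense weights with an increasing penalty. It is known to converge when the inverse penalties are summable. We ask how far this guarantee can be strengthened into a bound on the reconstruction error.

Consider unstructured pruning with Hessian spectrum in $[\mu,L]$ and penalties $\rho_0\gamma^t$, where $\rho_0<L$ is fixed. We prove that the worst-case approximation ratio has a phase transition at $\kappa=L/\mu=3$. As $\gamma\downarrow1$, the ratio stays bounded if $\kappa<3$, diverges at most polynomially if $\kappa=3$, and is $\exp(\Theta(1/(\gamma-1)))$ if $\kappa>3$.

We also analyze the published adaptive penalty rule on general positive definite Hessians with unit diagonal. For both unstructured and $N{:}M$ sparsity, its error can be $\Omega(\kappa^4)$ times that of magnitude pruning, which is always within a factor $\kappa$ of optimal. All lower bounds hold after exact refitting on the final support.

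## 1 Introduction

Large language models are expensive to store and serve, and one-shot pruning lowers this cost without retraining. The usual approach treats each layer as a least squares problem with a sparsity constraint. Magnitude pruning, the simplest method, keeps the largest weights and ignores correlations between the inputs.

ALPS [Meng et al., 2024] uses these correlations through the alternating direction method of multipliers (ADMM). It begins with a small penalty so that the support can move, raises the penalty until the support settles, and then refits the surviving weights. Meng et al. report substantial gains on language models and prove convergence whenever $\sum_t1/\rho_t<\infty$. Their theorem does not bound the error of the limit.

One might expect such a bound to be easy. The first iterate of ALPS is the magnitude-pruned layer, which is already a $\kappa$-approximation, and a slow schedule gives the method more time to improve on it.

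In this paper, we show that the extra time can have the opposite effect. While the penalty is below the largest eigenvalue of the Hessian, removing a few weights can start a chain reaction in the support. The error grows geometrically, and the larger penalties that follow preserve the damaged support.

**Contributions.**

1. For unstructured pruning with geometric schedules starting at a fixed $\rho_0<L$, we prove that the worst-case ratio stays bounded as the schedule slows if and only if $\kappa<3$. For $\kappa>3$ we determine its logarithm up to a constant factor (Theorem 1).
2. For nondecreasing schedules that grow by at most 10% in three iterations, we give explicit unstructured and $N{:}M$ instances on which $T$ iterations multiply the error by $\Omega(1.1^T)$. Deleting ten weights, or one in the $N{:}M$ case, makes these layers feasible, yet ALPS ends with constant relative error (Theorem 2).
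3. For the published penalty and stopping rule on general unit-diagonal Hessians, we show that the worst-case ratio lies between $\Omega(\kappa^4)$ and $O(\kappa^{45})$ (Corollary 3).

## 2 Related Work

**ADMM for model compression.** The closest work is the convergence theorem of Meng et al. [2024]. It has been extended under the same summability condition to sparse plus low-rank compression [Makni et al., 2026] and to quantization [Lucas et al., 2026]. These theorems control successive differences and residuals. They do not compare the limit with the optimum.

**Nonconvex operator splitting.** Li and Pong [2015] prove stationarity for sufficiently large fixed penalties, and Themelis and Patrinos [2020] obtain tight penalty ranges. Lin, Yang, Chen and Ma [2026] treat problems with two nonsmooth blocks. Our lower bounds arise at small penalties, before these descent arguments apply. For large penalties we adapt the Douglas–Rachford envelope used by Themelis and Patrinos.

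**Limits of sparse optimization.** Hard thresholding and Douglas–Rachford splitting can have suboptimal fixed points [Beck and Eldar, 2013; Hesse et al., 2014]. Liu and Barber [2020] prove sharp lower bounds for iterative thresholding by initializing at such a point. That approach is unavailable here, since ALPS starts within a factor $\kappa$ of optimal and must be driven away from its start. The value $\kappa=3$ corresponds to restricted isometry constant $1/2$, which is also the threshold for spurious minima in rank-one matrix recovery [Zhang et al., 2019]. Lin, Mirrokni and Woodruff [2026] prove a conditional lower bound on the extra support needed by any efficient algorithm. Our bounds are unconditional, concern the error at a fixed budget, and are specific to ALPS.

**Worst-case constructions.** We prescribe a short trajectory and then find a Hessian that produces it. This idea comes from performance estimation, in particular the interpolation of symmetric operators by Bousselmi et al. [2024]. The matrices we use are symmetric multi-secant updates [Schnabel, 1983]. Our contraction proof uses quadratic constraints in the manner of Lessard et al. [2016].

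## 3 ALPS: Worst-Case Error under Slow Schedules

### 3.1 Problem formulation

Given dense weights $\widehat W$ and $H=X^\top X+\lambda_2I$, layer-wise pruning minimizes

$$
f(W)=\tfrac12\langle W-\widehat W,\;H(W-\widehat W)\rangle
$$

under a sparsity constraint. The *unstructured* constraint is $\|W\|_0\le k$. The $N{:}M$ constraint, with $1\le N<M$, allows $N$ nonzeros in each group of $M$ consecutive weights. We write $f^*$ for the optimal value and assume $f^*>0$. Unmarked norms are Frobenius norms.

We allow any Hessian with $\mu I\preceq H\preceq LI$, where $\mu>0$, and put $\kappa=L/\mu$. Every such matrix arises with any ridge $\lambda_2\le\mu$. As in the convergence theorem of Meng et al., we do not tie $\lambda_2$ to the data.

ALPS sets $D_0=\widehat W$ and $V_0=0$. For nondecreasing penalties $\rho_t>0$, it iterates

$$
\begin{aligned}
W_{t+1}&=(H+\rho_tI)^{-1}(H\widehat W-V_t+\rho_tD_t), & Z_{t+1}&=W_{t+1}+V_t/\rho_t,\\
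D_{t+1}&=P(Z_{t+1}), & V_{t+1}&=\rho_t(Z_{t+1}-D_{t+1}).
\end{aligned}
\tag{1}
$$

The projection $P$ keeps the $k$ entries of largest magnitude, or the $N$ largest in each group. We call the set $S_t$ of positions kept in $Z_t$ the *mask*.

Since $Z_1=\widehat W$, the iterate $D_1$ is magnitude pruning. It satisfies

$$
\tfrac\mu2\|\widehat W-D_1\|^2\le f^*\le f(D_1)\le\tfrac L2\|\widehat W-D_1\|^2 .
\tag{2}
$$

We give ALPS the benefit of exact refitting and define

$$
f_{\rm out}=\limsup_{t\to\infty}\ \min\{f(W):\operatorname{Supp}(W)\subseteq S_t\}.
$$

For a run that stops, we use its last mask. In all our examples the mask is eventually constant, and no projection involves a tie.

### 3.2 A sharp threshold in the condition number

Every geometric schedule with $\gamma>1$ satisfies the hypothesis of the ALPS convergence theorem. The following result describes the quality of the limit. Its proof is in Appendix A.

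**Theorem 1.** *Fix $0<\mu\le L$ and $0<\rho_0<L$. Let $R(\gamma)$ be the supremum of $f_{\rm out}/f^*$ under the schedule $\rho_t=\rho_0\gamma^t$, taken over unstructured instances of all sizes with Hessian spectrum in $[\mu,L]$.*

*(a) If $\kappa<3$, then $R(\gamma)\le C(\mu/\rho_0)^6(3-\kappa)^{-3}$ for an absolute constant $C$. The same bound holds for $f(D_t)/f^*$ at every $t\ge1$, for every nondecreasing schedule starting at $\rho_0$, and also for $N{:}M$ sparsity.*

*(b) If $\kappa=3$, then $R(\gamma)\to\infty$ and $R(\gamma)=O((\gamma-1)^{-3})$ as $\gamma\downarrow1$.*

*(c) If $\kappa>3$, then $\log R(\gamma)=\Theta(1/(\gamma-1))$ as $\gamma\downarrow1$.*

*The constants in (b) and (c) depend on $\mu,L,\rho_0$. Both lower bounds hold with $f(D_1)$ in place of $f^*$.*

**Why the error grows.** Consider a constant penalty $\rho$ and an isolated weight equal to $1$, with Hessian entry $h>\rho$. If it is removed, its next value before projection is $2h/(h+\rho)>1$. It returns to the support and displaces another weight of nearly the same size. A shortage in the budget can therefore pass from weight to weight.

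We couple several such weights to a small block that has a second stationary state. Removing them for one iteration moves the block into that state, where it occupies one more position than before. The shortage grows, so more blocks are triggered in the next round. For every $\kappa>3$ there is a range of penalties below $L$ at which both steps are possible.

### 3.3 Explicit growth for unstructured and $N{:}M$ sparsity

A wider spectrum permits smaller examples with an explicit growth rate. The next theorem is proved in Appendix B.

**Theorem 2.** *Fix either unstructured sparsity or an $N{:}M$ pattern.*

*(a) There are constants $c,C>0$, depending only on the pattern, with the following property. For every nondecreasing schedule with $\rho_{t+3}\le1.1\rho_t$ for all $t$, and every $T\ge3$, there is an instance with Hessian spectrum in $[\rho_0/C,\,C\rho_T]$ whose mask is constant from time $T$ on and for which*

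$$
f_{\rm out}\ge c\,\frac{\rho_T}{\rho_0}\,1.1^T f(D_1),\qquad f_{\rm out}\ge c\,f(0).
$$

*The unstructured instance has $O(1.1^T)$ weights and $k=\|\widehat W\|_0-10$. The $N{:}M$ instance has $O(T)$ weights and becomes feasible when one weight is deleted.*

*(b) For any instance and any nondecreasing schedule, let $T'$ be the number of $t\ge1$ with $\rho_t<2L$. Then $f(D_t)\le100\,\kappa\,4^{T'}f^*$ for all $t\ge1$.*

When $\lambda_2=0$, the quantity $f_{\rm out}/f(0)$ is the relative reconstruction error reported by Meng et al.

**The $N{:}M$ example.** This example is built from pairs of almost identical input features. Give a pair the weights $(1,0)$. Remove both coordinates for two iterations, and afterwards keep only the second. For a small constant penalty, the values before projection are approximately

$$
(1,0),\ (1,1),\ (\tfrac32,\tfrac32),\ (\tfrac12,2),\ (-\tfrac14,\tfrac74),\ \ldots\ \longrightarrow\ (0,1).
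$$

The second coordinate overshoots enough to displace a weight of size $1.1$ from its group. That weight is the first coordinate of another pair, which repeats the process at a larger scale.

## 4 Results for the Published Penalty Rule

Meng et al. rescale $H$ to have unit diagonal and set $\rho_0=0.1$. Every third iteration they count the positions at which the supports of $D_t$ and $D_{t-3}$ differ. If the count is zero, the run stops and the weights are refitted on the current mask. If it is positive but below $0.005k$, the penalty is multiplied by $1.1$. Larger counts give a factor $1.2$ or $1.3$.

**Corollary 3.** *Fix a sparsity pattern as in Theorem 2. Consider all instances whose Hessian has unit diagonal and condition number at most $\kappa$, and let $\kappa\to\infty$.*

*(a) Under the published penalty and stopping rule, the supremum of $f_{\rm out}/f^*$ is $\Omega(\kappa^4)$ and $O(\kappa^{45})$.*

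*(b) Under $\rho_t=0.1\gamma^t$ with fixed $1<\gamma\le1.1^{1/3}$, it is $\Omega(\kappa^{1+\log1.1/\log\gamma})$ and $O(\kappa^{1+\log4/\log\gamma})$.*

*The lower bounds hold with $f(D_1)$ in place of $f^*$.*

The proof is in Appendix C. In particular, no fixed power of $\kappa$ bounds the ratio for all geometric schedules.

## 5 Conclusion

For unstructured pruning and a fixed initial penalty below $L$, ALPS has an approximation guarantee independent of the dimension and of the remaining schedule exactly when $\kappa<3$. Above this threshold, the time spent at small penalties can increase the error exponentially.

These are worst-case results, and we do not claim that trained layers exhibit the chain reaction. By (2), returning the better of the ALPS output and $D_1$ restores the factor $\kappa$. Our results show that the unmodified method does not have this guarantee. The exact exponent in Corollary 3 remains open, as does the exact threshold for $N{:}M$ sparsity, which is at least $3$ by Theorem 1(a).

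## A Proofs of Theorem 1

For $t\ge1$, put

$$
U_t=Z_t-D_t=V_t/\rho_{t-1},\qquad \sigma_t=\rho_{t-1}/\rho_t\le1,\qquad A_t=H(H+\rho_tI)^{-1}.
$$

Then (1) gives the two equivalent identities

$$
Z_{t+1}=D_t+A_t(\widehat W-D_t+\sigma_tU_t),
\tag{3}
$$

$$
H(Z_{t+1}-\sigma_tU_t-\widehat W)=\rho_t(D_t-Z_{t+1}).
\tag{4}
$$

We state five lemmas, deduce the theorem, and then prove the lemmas in Sections A.1–A.5.

**Lemmas for the upper bounds.** Let $E_t=Z_t-D_1$ and $Q_t=D_t-D_1$. Define the weighted norm

$$
\|E\|_*^2=\sum_{i\in S_1}E_i^2+3\sum_{i\notin S_1}E_i^2 .
$$

The first three lemmas hold for both kinds of sparsity and for every nondecreasing schedule.

**Lemma 1.** *For $t\ge1$, we have $\|U_t\|\le\|E_t\|$, $\|Q_t\|\le2\|E_t\|$, and $\|E_{t+1}\|\le2\|E_t\|+\|E_1\|$.*

**Lemma 2.** *If $I\preceq H\preceq3I$, $t\ge1$ and $\rho_t\le3$, then*

$$
\|E_{t+1}\|_*\le\Big(1-\frac{\rho_t(3-\rho_t)}{180}\Big)\sigma_t^{-2}\|E_t\|_*+\sqrt3\,\|E_1\| .
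$$

**Lemma 3.** *Let $\bar\rho>L$, and let $s\ge1$ be the first index with $\rho_s\ge\bar\rho$, possibly $s=\infty$. Suppose $\|E_t\|\le\Gamma\|E_1\|$ for $1\le t\le s$. Then, for all $t\ge1$,*

$$
f(D_t)\le\kappa\Big(9+\frac{16L}{\bar\rho-L}\Big)\Gamma^2f^* .
$$

**Lemmas for the lower bounds.** Our instances have one column and a block diagonal Hessian. We first run (1) with prescribed masks in place of $P$, and then verify that $P$ selects those masks.

With prescribed masks, (3) and (4) still hold and the blocks evolve independently. Scaling the dense weights of a block scales its trajectory. Suppose a block satisfies

$$
H(D_t-\widehat W)=-\rho_{t-1}U_t
\tag{5}
$$

and its mask no longer changes. Substitution in (1) shows that $D$ and $V$ then stay constant. Hence the kept entries of $Z$ stay constant, and the other entries do not grow in magnitude.

A *cell starting at time $t$* consists of a Hessian block, a dense vector $w$, and prescribed masks, subject to three conditions.

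- Each entry of $w$ is $0$, $1$, or larger than $1$. The entries equal to $1$ are its *triggers*.
- Before time $t$ the mask is $\operatorname{Supp}(w)$, so $Z=w$ through time $t$. At time $t$ the mask is $\operatorname{Supp}(w)$ without the triggers.
- After time $t$, the entries of $Z$ in the mask exceed $1$. The other entries are bounded in magnitude by a fixed number below $1$.

The *deficit* of a cell at a given time is $\|w\|_0$ minus the size of its mask. We use three kinds of cell.

A *relay* is one trigger with Hessian $h>\rho_t/\sigma_t$, removed only at time $t$. By (3), its next value is $(1+\sigma_t)h/(h+\rho_t)>1$. Each later value is a strict convex combination of the previous value and $1$, so it also exceeds $1$.

A *sink* is one trigger with Hessian $h\le\rho_t/2$, removed from time $t$ on. By (3), all its later values lie in $[0,2/3]$.

An *amplifier* with $m$ triggers, duration $\ell$ and gain $g$ is a cell whose deficit is $m$ at times $t,\dots,t+\ell-1$ and $-g$ afterwards.

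Cells are arranged in rounds. The first round begins at time $1$ with an integer *load* $n_1\ge1$. A round that begins at time $t$ with load $n$ starts $j\le n/m$ amplifiers at time $t$. It also starts $n-jm$ relays at each of the times $t,\dots,t+\ell-1$. The next round begins at time $t+\ell$ with load $n+jg$. A round without amplifiers may have length one. At the time $T$ following the last round, we start as many sinks as the current load.

**Lemma 4.** *Take the direct sum of the cells in such an arrangement. Multiply the weights of each cell starting at time $t$ by $1+t\eta$, and set $k=\|\widehat W\|_0-n_1$. For all sufficiently small $\eta>0$, ALPS selects the prescribed masks at every time, without ties.*

**Lemma 5.** *Let $p,q\ge1$ be integers, and let $0<\varepsilon<b<1$ satisfy $2b<(1-b)\sqrt{p/q}$. There is an integer $m$ with the following property. Whenever $\sigma_t=\sigma_{t+1}=\sigma\in[\frac12,1]$, there is an amplifier starting at time $t$ with $m$ triggers, duration $2$, gain $q-p$, and Hessian spectrum in $\rho_{t+1}[b-\varepsilon,\ \sigma^{-1}+\varepsilon]$.*

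**Proof of the upper bounds.** Lemma 1 gives $\|E_t\|\le2^t\|E_1\|$. Apply Lemma 3 with $\bar\rho=2L$ and $s=T'+1$, where $T'$ counts the indices $t\ge1$ with $\rho_t<2L$. This gives

$$
f(D_t)\le100\,\kappa\,4^{T'}f^* .
\tag{6}
$$

For a geometric schedule $T'=O(1/(\gamma-1))$, which proves the upper bound in (c).

For (a) and (b), divide $H$ and the penalties by $\mu$. This leaves $D_t$ and $Z_t$ unchanged, so we may assume $\mu=1$. Put

$$
\delta_t=\Big(\frac{\rho_0}{\rho_{t-1}}\Big)^2\frac{\|E_t\|_*}{\sqrt3\,\|E_1\|}.
$$

Then $\delta_1\le1$. While $\rho_t\le3$, Lemma 2 gives

$$
\delta_{t+1}\le\Big(1-\frac{\rho_t(3-\rho_t)}{180}\Big)\delta_t+1 .
\tag{7}
$$

If $\kappa<3$, take $\bar\rho=(3+\kappa)/2$. For $t\le s$, inequality (7) yields $\delta_t\le360/(\rho_0(3-\kappa))$. Lemma 3 therefore applies with $\Gamma=O(\rho_0^{-3}(3-\kappa)^{-1})$, proving (a).

If $\kappa=3$, take $\bar\rho=3\gamma$. Then $s=O(1/(\gamma-1))$ and $\rho_{s-2}<3$. By (7), $\delta_t\le t$ for $t\le s-1$. One application of Lemma 1 now gives $\Gamma=O(s)$. Since $L/(\bar\rho-L)=1/(\gamma-1)$, Lemma 3 proves the upper bound in (b).

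**Proof of the lower bounds.** Suppose $1/\kappa<b<1/2$ and $2b<(1-b)\sqrt{p/q}$. Choose

$$
\max\{\rho_0,\mu/b\}<\rho_-<\rho_+<L .
$$

Then choose $\varepsilon>0$ with $(b-\varepsilon)\rho_-\ge\mu$ and $(1+2\varepsilon)\rho_+\le L$. Let $m$ be given by Lemma 5. None of these choices depends on $\gamma$.

Let $\gamma\le1+\varepsilon$. As $\gamma\downarrow1$, the window of times with $\rho_t\in[\rho_-,\rho_+]$ has length $\Theta(1/(\gamma-1))$. Use only relays before this window. Inside it, use rounds of length two with the amplifiers of Lemma 5, followed by the sinks. Give the relays Hessian $L$ and the sinks Hessian $\mu$. These choices are valid because $\gamma\rho_+<L$ and $2\mu<\rho_-$. Every block has spectrum in $[\mu,L]$.

Magnitude pruning removes $n_1$ weights of size $1+\eta$, and no nonzero dense weight is smaller. Consequently, if the final mask omits $n'$ nonzero dense weights, then

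$$
f_{\rm out}/f(D_1)\ge n'/(\kappa n_1).
\tag{8}
$$

If $\kappa>3$, choose $b\in(1/\kappa,1/3)$ and $q=p+1$, with $p$ large enough for the condition of Lemma 5. Start with $n_1=m$, and use $\lfloor n/m\rfloor$ amplifiers at load $n$. Each round multiplies the load by at least $1+1/(2m)$. All sinks are omitted from the final mask, so (8) gives a ratio $\exp(\Omega(1/(\gamma-1)))$.

If $\kappa=3$, fix any $p\ge2$ and put $q=p-1$. The condition of Lemma 5 holds for $b$ slightly above $1/3$. For all $\gamma$ close enough to $1$, the window has room for $m$ rounds and the sinks. Start with $n_1=2m$ and use one amplifier in each of these rounds, so that the load falls from $2m$ to $m$. Each amplifier constructed in Section A.5 permanently omits $p$ nonzero dense weights. Thus (8) gives a ratio of at least $p/6$. Since $p$ was arbitrary, $R(\gamma)\to\infty$. ∎

### A.1 Proof of Lemma 1

The point $D_1$ is feasible, so $\|U_t\|=\|Z_t-D_t\|\le\|E_t\|$. The bound on $Q_t=E_t-U_t$ follows.

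Put $\mathcal I=S_1\setminus S_t$ and $\mathcal J=S_t\setminus S_1$. These sets have equal size, and in the $N{:}M$ case this holds within each group. Since $P$ keeps the largest entries,

$$
\|(U_t)_{\mathcal I}\|\le\|(Q_t)_{\mathcal J}\|=\|(E_t)_{\mathcal J}\| .
\tag{9}
$$

The supports of $Q_t$ and $U_t$ meet only in $\mathcal I$. Hence

$$
-\langle Q_t,U_t\rangle\le\|(E_t)_{\mathcal J}\|^2+\|(E_t)_{\mathcal I}\|\,\|(E_t)_{\mathcal J}\|\le\tfrac32\|E_t\|^2,
$$

and so $\|Q_t\|^2+\|U_t\|^2\le4\|E_t\|^2$. By (3),

$$
E_{t+1}=(I-A_t)Q_t+A_t\sigma_tU_t+A_tE_1 .
\tag{10}
$$

For $0\preceq A\preceq I$, Cauchy–Schwarz in an eigenbasis of $A$ gives

$$
\|(I-A)a+Au\|^2\le\|a\|^2+\|u\|^2 .
\tag{11}
$$

Applying (11) to (10) finishes the proof. ∎

### A.2 Proof of Lemma 2

Write $\rho=\rho_t$, $a=Q_t$, $u=\sigma_tU_t$, and $y=(I-A_t)a+A_tu$. The spectrum of $I-A_t$ lies in $[\beta-r,\beta+r]$, where

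$$
\beta=\frac{\rho(\rho+2)}{(\rho+1)(\rho+3)},\qquad r=\frac{\rho}{(\rho+1)(\rho+3)}<\frac13 .
$$

Therefore $y=\beta a+(1-\beta)u+r\xi$ for some $\xi$ with $\|\xi\|\le\|a-u\|$.

Let $\nu_i\in\{1,3\}$ be the weight of position $i$ in $\|\cdot\|_*$. By Cauchy–Schwarz,

$$
\nu_iy_i^2\le\frac{\nu_i(\beta a_i+(1-\beta)u_i)^2}{1-\nu_ir}+r\xi_i^2 .
$$

Also, (9) gives $\|u_{\mathcal I}\|\le\|a_{\mathcal J}\|$. It follows that $\|a+u\|_*^2-\|y\|_*^2\ge\sum_iF_i$, where

$$
F_i=\nu_i(a_i+u_i)^2-\frac{\nu_i(\beta a_i+(1-\beta)u_i)^2}{1-\nu_ir}-r(a_i-u_i)^2+\mathbf 1_{i\in\mathcal I}\,u_i^2-\mathbf 1_{i\in\mathcal J}\,a_i^2 .
$$

Substituting $\beta$ and $r$ gives four cases.

| Position | Constraint | $F_i$ |
|---|---|---|
| $S_1\cap S_t$ | $\nu_i=1,\ u_i=0$ | $\dfrac{2\rho+3}{\rho^2+3\rho+3}\,a_i^2$ |
| $\mathcal J$ | $\nu_i=3,\ u_i=0$ | $\dfrac{(\rho+2)(3-\rho)}{\rho^2+\rho+3}\,a_i^2$ |
| outside $S_1\cup S_t$ | $\nu_i=3,\ a_i=0$ | $\dfrac{\rho(3\rho+2)}{\rho^2+\rho+3}\,u_i^2$ |
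| $\mathcal I$ | $\nu_i=1$ | $\dfrac{(2\rho+3)a_i^2+2(\rho^2+2\rho+3)a_iu_i+(2\rho+3)(\rho+1)u_i^2}{\rho^2+3\rho+3}$ |

We claim that $F_i\ge\frac{\rho(3-\rho)}{90}\nu_i(a_i+u_i)^2$ in each case. In the first three cases this follows from $0<\rho\le3$, because the denominators are at most $21$, $15$ and $15$.

In the last case, the quadratic form has positive trace and determinant $\rho(3-\rho)/(\rho^2+3\rho+3)\ge0$. Its smallest eigenvalue is at least the determinant divided by the trace, which is

$$
\frac{\rho(3-\rho)}{(2\rho+3)(\rho+2)}\ge\frac{\rho(3-\rho)}{45}.
$$

The claim follows from $(a_i+u_i)^2\le2(a_i^2+u_i^2)$.

Summing and taking square roots gives $\|y\|_*\le(1-\rho(3-\rho)/180)\|a+u\|_*$. By Lemma 1,

$$
\|a+u\|_*\le\|E_t\|_*+\sqrt3(1-\sigma_t)\|U_t\|\le\big(1+2(1-\sigma_t)\big)\|E_t\|_*\le\sigma_t^{-2}\|E_t\|_* .
$$

Finally, $\|A_tE_1\|_*\le\sqrt3\|E_1\|$, so (10) proves the lemma. ∎

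### A.3 Proof of Lemma 3

For $t\le s$, Lemma 1 gives $\|D_t-\widehat W\|\le3\Gamma\|E_1\|$. Hence $f(D_t)\le\frac92L\Gamma^2\|E_1\|^2$.

For $t\ge s$, put

$$
G_t=H(\widehat W-D_t),\quad R_t=V_t-G_t,\quad K_t=(\rho_tI-H)^{-1},\quad \Delta=D_{t+1}-D_t,
$$

and write $\|Y\|_K^2=\langle Y,KY\rangle$. Equations (1) and (3) give

$$
\rho_t(Z_{t+1}-D_t)=G_t+A_tR_t,\qquad R_{t+1}=A_tR_t-K_t^{-1}\Delta .
$$

Since $D_t$ is feasible, $\|Z_{t+1}-D_{t+1}\|\le\|Z_{t+1}-D_t\|$. Equivalently, $\langle G_t+A_tR_t,\Delta\rangle\ge\frac{\rho_t}2\|\Delta\|^2$. Therefore

$$
f(D_{t+1})-f(D_t)\le\langle A_tR_t,\Delta\rangle-\tfrac12\|\Delta\|_{K_t^{-1}}^2=\tfrac12\|A_tR_t\|_{K_t}^2-\tfrac12\|R_{t+1}\|_{K_t}^2 .
$$

The matrices $A_t$ and $K_t$ are functions of $H$, and $A_{t+1}K_{t+1}A_{t+1}\preceq K_t$. Thus $f(D_t)+\frac12\|A_tR_t\|_{K_t}^2$ is nonincreasing for $t\ge s$.

Since $\rho_{s-1}\|A_s\|_2\le L$, we have

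$$
\|A_sR_s\|\le L\|U_s\|+L\|D_s-\widehat W\|\le4L\Gamma\|E_1\| .
$$

So, for every $t\ge1$,

$$
f(D_t)\le\Big(\frac92L+\frac{8L^2}{\bar\rho-L}\Big)\Gamma^2\|E_1\|^2 .
$$

Combining this with (2) proves the lemma. ∎

### A.4 Proof of Lemma 4

During a round with load $n$, the cells of that round have total deficit $n$. The finished amplifiers have total deficit $n_1-n$, and all other cells have deficit zero. The same count applies once the sinks start. Hence the prescribed mask always has exactly $k$ positions.

There are finitely many cells. We can therefore choose $\zeta\in(0,1)$ so that, before scaling and after each cell's start, its omitted entries have magnitude at most $1-\zeta$ at all times and its kept entries are at least $1+\zeta$ up to time $T$. Let $T\eta<\zeta$, and consider a time $t\le T$.

- A cell that started earlier has kept entries at least $1+\zeta$. Its omitted entries have magnitude at most $(1-\zeta)(1+\zeta)<1$.
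- A cell starting now has kept entries above $1+t\eta$. Its omitted entries equal $0$ or $1+t\eta$.
- A cell starting later has kept entries at least $1+(t+1)\eta$. Its omitted entries are zero.

Thus the prescribed mask consists exactly of the entries of magnitude above $1+t\eta$. For $t>T$, it consists exactly of the entries of magnitude above $1$. By induction, the prescribed run is the ALPS run. ∎

### A.5 Proof of Lemma 5

Rescale so that $\rho_{t+1}=1$ and $\rho_t=\sigma$.

**A second stationary state.** In $\mathbb R^{p+q}$, let $\phi$ and $\psi$ be the normalized indicator vectors of the first $p$ and the last $q$ coordinates. Put

$$
B=I-\tfrac{1-b}2(\phi-\psi)(\phi-\psi)^\top,\quad w_0=\omega\sqrt p\,\phi,\quad d=\tfrac{1-b}{1+b}\,\omega\sqrt p\,\psi,\quad v=\tfrac{2b}{1+b}\,w_0 .
$$

The eigenvalues of $B$ are $b$ and $1$, and $B(d-w_0)=-v$.

Choose $\omega>1$ slightly below $(1+b)/(2b)$. The nonzero entries of $v$ are then below $1$. By the hypothesis on $b,p,q$, the nonzero entries of $d$ are above $1$. Write $a=d-w_0$ and $e=a+v$. Note that $\langle a,w_0\rangle=-\|w_0\|^2$ and $\langle e,w_0\rangle<0$.

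**The trajectory.** We work in $\mathbb R^m\times\mathbb R^m\times\mathbb R^{p+q}$. A scalar in either of the first two components denotes a constant vector. For numbers $K,\alpha_1,\alpha_2,\alpha_3$ chosen below, prescribe

$$
\begin{aligned}
Z_t=w&=\big(1,\ 1+\tfrac Km,\ w_0\big),\\
Z_{t+1}&=\big(1+\tfrac{\alpha_1}m,\ 1-\tfrac1m,\ 2w_0\big),\\
Z_{t+2}&=\big(1+\tfrac{\alpha_2}m,\ 1+\tfrac{K+\alpha_3}m,\ d+v\big).
\end{aligned}
$$

At time $t$, omit the first component and the zeros. At time $t+1$, omit the second component and the zeros. From time $t+2$ on, omit exactly the $p$ positions in the support of $w_0$. The deficits are $m$, $m$, and then $p-q$.

The inequalities required of a cell hold if $K$, $\alpha_1$, $\alpha_2$ and $K+\alpha_3$ are positive. By (4) and (5), this trajectory occurs and is stationary from time $t+2$ provided $Hy_i=g_i$ for $i=1,2,3$, where

$$
\begin{aligned}
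y_1&=\big(\tfrac{\alpha_1}m-\sigma,\ -\tfrac{K+1}m,\ w_0\big), & g_1&=\sigma\big(-1-\tfrac{\alpha_1}m,\ \tfrac{K+1}m,\ -w_0\big),\\
y_2&=\big(\tfrac{\alpha_2}m,\ \tfrac{\alpha_3+\sigma}m-\sigma,\ e\big), & g_2&=\big(\tfrac{\alpha_1-\alpha_2}m,\ -1-\tfrac{K+\alpha_3}m,\ w_0-e\big),\\
y_3&=\big(\tfrac{\alpha_2}m,\ \tfrac{\alpha_3}m,\ a\big), & g_3&=(0,\ 0,\ -v).
\end{aligned}
$$

**The symmetry conditions.** A symmetric $H$ requires $\langle y_i,g_j\rangle=\langle y_j,g_i\rangle$. For the pairs $(1,3)$, $(2,3)$ and $(1,2)$, these equations are

$$
\begin{aligned}
\alpha_2&=\|w_0\|^2+\sigma^{-1}\langle w_0,v\rangle+O(1/m),\\
\alpha_3&=\langle e,v\rangle+\langle a,w_0-e\rangle+O(1/m),\\
\alpha_1&=2\alpha_2+\sigma^{-1}\big[(1+\sigma^2)(K+1)+\|w_0\|^2-(1-\sigma)\langle w_0,e\rangle\big]+O(1/m).
\end{aligned}
$$

The remainders are continuous in $\alpha$. For fixed $K$ they are uniform over bounded $\alpha$ and $\sigma\in[\frac12,1]$.

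Let $\alpha^0$ solve the system without the remainders. The value $\alpha_3^0$ does not depend on $K$ or $\sigma$, so we may set $K=|\alpha_3^0|+2$. Then $\alpha_1^0>1$ and $\alpha_2^0>1$.

After substituting the first equation into the third, the system reads $\alpha=\alpha^0+O(1/m)$. For large $m$, its right side maps the cube $\|\alpha-\alpha^0\|_\infty\le1$ into itself. Brouwer's theorem gives an exact solution in this cube, and that solution has all the required signs.

**The Hessian.** Form the matrices

$$
Y=[\,y_1/\sqrt m,\ y_2/\sqrt m,\ y_3\,],\qquad G=[\,g_1/\sqrt m,\ g_2/\sqrt m,\ g_3\,].
$$

Then $Y^\top G$ is symmetric. Let $\phi_1,\phi_2$ be the normalized indicators of the first two components. Up to errors of norm $O(m^{-1/2})$,

$$
Y=[-\sigma\phi_1,\ -\sigma\phi_2,\ (0,0,a)],\qquad G=[-\sigma\phi_1,\ -\phi_2,\ (0,0,Ba)].
$$

In particular, $Y^+=(Y^\top Y)^{-1}Y^\top$ is bounded for large $m$.

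Let $H_0=I_m\oplus\sigma^{-1}I_m\oplus B$ and $\Xi=G-H_0Y$. Then $\|\Xi\|=O(m^{-1/2})$, and $Y^\top\Xi$ is symmetric. Consequently

$$
H=H_0+\Xi Y^++(\Xi Y^+)^\top-(Y^+)^\top(Y^\top\Xi)Y^+
$$

is symmetric and satisfies $HY=G$. Moreover $\|H-H_0\|_2=O(m^{-1/2})$, uniformly in $\sigma$. The spectrum of $H_0$ lies in $[b,\sigma^{-1}]$, so a sufficiently large $m$ proves the lemma. ∎

## B Proofs of Theorem 2

Part (b) is inequality (6). For part (a) we use two more lemmas, proved in Sections B.1 and B.2.

**Lemma 6.** *If $\sigma_t\ge0.9$, there is an amplifier starting at time $t$ with $16$ coordinates, $10$ triggers, duration $1$ and gain $1$. Its dense weights are at most $1.01$. Its Hessian spectrum lies in $[\rho_t/C,C\rho_t]$ for an absolute constant $C$.*

For the next lemma, let $\Pi=\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix}$. A *pair starting at time $t$* has dense weights $(1,0)$ and Hessian $\rho_t(\Lambda\Pi+\Lambda^{-1}(I-\Pi))$. Its prescribed mask is $\{1\}$ before time $t$, empty at times $t$ and $t+1$, and $\{2\}$ afterwards. Write $Z_{t+j-1}=(x_j,y_j)$, and put

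$$
\chi_1=\chi_2=1.01,\qquad\chi_3=1.505,\qquad\chi_4=\chi_5=0.51,\qquad\chi_j=0.57\quad(j\ge6).
$$

**Lemma 7.** *There is an absolute constant $\Lambda>1$ such that, for every schedule in Theorem 2(a) and every $t\ge1$,*

$$
|y_j|<1.1\quad(j\le2),\qquad |x_j|\le\chi_j\ \text{ and }\ y_{j+2}>1.1\chi_j\quad(j\ge1).
$$

**Unstructured sparsity.** The schedule has $\sigma_t\ge10/11$. Apply Lemma 4 with $n_1=10$ and rounds at times $1,\dots,T-1$. In the round at time $t$, use $\lfloor n_t/10\rfloor$ amplifiers from Lemma 6, and give the relays Hessian $2\rho_t$. Give the sinks Hessian $\rho_T/2$.

The loads satisfy $n_{t+1}=n_t+\lfloor n_t/10\rfloor$. Therefore

$$
9+1.1^{T-1}\le n_T\le10\cdot1.1^{T-1},\qquad n_{t+1}\ge1.05\,n_t .
$$

The instance has $O(\sum_tn_t)=O(n_T)$ weights of bounded size, so $f(0)=O(\rho_Tn_T)$. The sinks give $f_{\rm out}\ge\rho_Tn_T/4$. Magnitude pruning changes only the first amplifier, so $f(D_1)=O(\rho_0)$. These estimates prove the claim.

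**$N{:}M$ sparsity.** Let $J=\lfloor(T-1)/2\rfloor$. For $0\le i<J$, take a pair starting at time $2i+1$ and multiply its weights by $1.1^i$.

Add a terminal coordinate with weight $1.1^J$ and Hessian $\rho_{2J+1}/9$, omitted from time $2J+1$ on. After division by $1.1^J$, its value is $1$ at that time. By (3), it lies in $[0,0.2]$ afterwards. It therefore obeys the same bounds $\chi_j$ as the first coordinate of a pair.

For $0\le i\le J$, group $i$ consists of:

- the second coordinate of pair $i-1$, replaced by an isolated weight $2$ if $i=0$;
- the first coordinate of pair $i$, replaced by the terminal coordinate if $i=J$;
- $N-1$ isolated weights $3\cdot1.1^i$ and $M-N-1$ isolated zeros.

Isolated coordinates have Hessian $\rho_0$. The nonzero ones are always kept and the zeros are always omitted, so none of them moves.

In group $i$, the prescribed mask keeps the second listed coordinate before time $2i+1$, and the first from that time on. We compare these two coordinates.

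Before time $2i+1$, the first has magnitude below $1.1^i$ by Lemma 7, while the second equals $1.1^i$. At time $2i+j$ with $j\ge1$, the second has magnitude at most $1.1^i\chi_j$. The first exceeds $1.1^i\chi_j$, by Lemma 7 if $i\ge1$ and because $2>\chi_j$ if $i=0$.

The weights $3\cdot1.1^i$ exceed every omitted entry of their group. Hence $P$ selects the prescribed mask at every time, without ties.

The terminal coordinate gives $f_{\rm out}\ge\rho_{2J+1}1.1^{2J}/18$. Magnitude pruning deletes only the first weight of pair $0$, so $f(D_1)=O(\rho_0)$. Summing a geometric series gives $f(0)=O(\rho_T1.1^{2J})$. Since $2J+1\in\{T-1,T\}$ and there are $M(J+1)$ weights, the theorem follows. ∎

### B.1 Proof of Lemma 6

Split the coordinates into groups of sizes $10,1,2,3$, and write one number for each group. Let $\sigma=\sigma_t$, and define $\xi\in(0,1)$ by $3\xi^2=2.1812$. Prescribe

$$
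w=(1,\ 1.01,\ 0,\ 0),\qquad Z_{t+1}=(1.01,\ 0.99,\ 1.01,\ \xi).
$$

From time $t+1$ on, keep the first and third groups. This keeps $12$ positions, while $\|w\|_0=11$, so the gain is one.

Equation (4) at time $t$ and equation (5) at time $t+1$ require $Hy_i=\rho_tg_i$, where

$$
\begin{aligned}
y_1&=(0.01-\sigma,\ -0.02,\ 1.01,\ \xi), & g_1&=(-1.01,\ 0.02,\ -1.01,\ -\xi),\\
y_2&=(0.01,\ -1.01,\ 1.01,\ 0), & g_2&=(0,\ -0.99,\ 0,\ -\xi).
\end{aligned}
$$

For $Y=[y_1,y_2]$ and $G=[g_1,g_2]$, exact arithmetic gives

$$
Y^\top G=\begin{pmatrix}10.1\sigma-4.3228&-2.1614\\-2.1614&0.9999\end{pmatrix}.
$$

For $\sigma\ge0.9$, the diagonal entries are positive with product above $4.76$, while $2.1614^2<4.68$. So this symmetric matrix is positive definite. Set

$$
H=\rho_t\big[G(Y^\top G)^{-1}G^\top+I-Y(Y^\top Y)^{-1}Y^\top\big].
$$

Then $HY=\rho_tG$ and $H\succeq0$. A vector in the kernel of $H$ must have the form $Yc$ with $G^\top Yc=0$, so it is zero. Thus $H/\rho_t$ is positive definite and continuous in $\sigma\in[0.9,1]$. Compactness gives the uniform spectral bounds. ∎

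### B.2 Proof of Lemma 7

Put $s_j=\sigma_{t+j-1}$. Any product of at most three consecutive $s_j$ lies in $[10/11,1]$.

As $\Lambda\to\infty$, the matrices $A_t,\dots,A_{t+6}$ converge to $\Pi$, uniformly over $t$ and the admissible schedules. We first compute the limiting values for $j\le8$. By (3),

$$
(x_1,y_1)=(1,0),\qquad x_2=y_2=\tfrac{1+s_1}2\le1,\qquad x_3=y_3=\tfrac{1+s_2+s_1s_2}2\in[1.4,\,1.5].
$$

For $j\ge3$,

$$
x_{j+1}=\tfrac12(1+s_jx_j-y_j),\qquad y_{j+1}=\tfrac12(1+s_jx_j+y_j).
\tag{12}
$$

Let $\pi=s_3x_3=(s_3+s_2s_3+s_1s_2s_3)/2\in[15/11,\,3/2]$. Then

$$
x_4=\tfrac12\big(1-(1-s_3)x_3\big)\in[0.43,\,0.5],\qquad y_4\in[1.88,\,2],\qquad x_4+y_4=1+\pi .
$$

It follows that

$$
y_5=\tfrac12\big(2+\pi-(1-s_4)x_4\big)\ge\tfrac{73}{44}>1.659,\qquad|x_5|\le0.31,\qquad y_6\ge1.17 .
$$

By (12), the quantity $\Delta_j^2=x_j^2+(y_j-1)^2$ is at least halved at each step from $j=3$ on. Since $\Delta_3^2\le5/2$,

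$$
\Delta_6<0.56,\qquad\Delta_7<0.4,\qquad\Delta_8<0.28 .
$$

In particular $y_7>0.6$. So all the claimed inequalities with $j\le5$ hold in the limit with a uniform positive margin. They therefore hold for large finite $\Lambda$.

It remains to treat all $j\ge6$ at finite $\Lambda$. The stationary state for the mask $\{2\}$ is

$$
D^*=\Big(0,\ \frac{\Lambda-\Lambda^{-1}}{\Lambda+\Lambda^{-1}}\Big),\qquad V^*=\Big(\frac{2\rho_t}{\Lambda+\Lambda^{-1}},\ 0\Big).
$$

For $t'\ge t+2$, equation (3) gives

$$
Z_{t'+1}-D^*-V^*/\rho_{t'}=(I-A_{t'})(D_{t'}-D^*)+A_{t'}(V_{t'}-V^*)/\rho_{t'} .
$$

The kept and omitted parts of the left side are $D_{t'+1}-D^*$ and $(V_{t'+1}-V^*)/\rho_{t'}$. By (11), the distance $\|Z_{t'}-D^*-V^*/\rho_{t'-1}\|$ is therefore nonincreasing for $t'\ge t+2$.

As $\Lambda\to\infty$, the point $D^*+V^*/\rho_{t'-1}$ tends to $(0,1)$ uniformly in $t'\ge t+2$. Hence, uniformly over $j\ge6$,

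$$
|x_j|\le0.56+o(1),\qquad y_{j+2}\ge0.72-o(1).
$$

Since $0.56<0.57$ and $0.72>1.1\cdot0.57$, a sufficiently large absolute $\Lambda$ proves the lemma. ∎

## C Proof of Corollary 3

**Upper bounds.** A Hessian with unit diagonal has smallest eigenvalue at most $1$, so its largest eigenvalue is at most $\kappa$. For the geometric schedule, $T'\le\log(20\kappa)/\log\gamma$. Under the published rule the penalty grows by a factor of at least $1.1$ every three iterations until the run stops, so $T'\le3\log(20\kappa)/\log1.1+O(1)$. Both upper bounds follow from Theorem 2(b), because $1+3\log4/\log1.1<45$.

**Unit diagonal.** Take an instance from Theorem 2(a) with $\rho_0=0.1$. Enlarge $C$ so that $1$ is interior to $[\rho_0/C,C\rho_T]$. For a large integer $n$, let $\Pi_n=\mathbf 1\mathbf 1^\top/n$, and let $\Omega$ be diagonal with $\Omega_{ii}=(n-H_{ii})/(n-1)$. Define

$$
H'=\Pi_n\otimes H+(I-\Pi_n)\otimes\Omega,\qquad\widehat W'=\mathbf 1\otimes\widehat W .
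$$

Multiply the budget by $n$, or repeat the groups in the $N{:}M$ case.

The matrix $H'$ has unit diagonal. Its eigenvalues are those of $H$ and $\Omega$, so they lie in the same interval when $n$ is large. It maps $\mathbf 1\otimes x$ to $\mathbf 1\otimes Hx$. Since the original projections have no ties, the new run consists of $n$ copies of the original run.

Averaging the copies does not increase the objective and respects the final mask. Thus $f_{\rm out}$ and $f(D_1)$ are both multiplied by $n$.

**Geometric schedules.** Choose the largest $T$ with $C^2\rho_T/\rho_0\le\kappa$. Then $\gamma^T=\Theta(\kappa)$, and Theorem 2(a) gives

$$
f_{\rm out}/f(D_1)=\Omega(\gamma^T1.1^T)=\Omega(\kappa^{1+\log1.1/\log\gamma}).
$$

**The published rule.** Apply the same construction to the schedule in which every update uses the factor $1.1$. Here $\rho_T/\rho_0=\Theta(1.1^{T/3})$, so the ratio is $\Omega(\kappa^4)$. It remains to make the adaptive rule follow this schedule.

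Append many isolated weights equal to $2$, each with Hessian entry $1$, and increase the budget by their number. In the $N{:}M$ case, append whole groups containing $N$ such weights and $M-N$ isolated zeros. The new weights are always kept and contribute no error. With enough of them, every change of support involves fewer than $0.005k$ positions, where $k$ is the total budget.

Until the final mask is reached, every two consecutive iterations include one that removes a nonzero weight for the first time. In the $N{:}M$ instance these removals are permanent. In the unstructured instance such a removal occurs at every iteration. In both cases, the support at each check up to that time differs from the support three iterations earlier.

The rule therefore selects the factor $1.1$ at every update and stops only after the final mask has been reached. ∎
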